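\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\h}{\mathbf h}
\newcommand{\fl}{\mathfrak f}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}
\title{The Fisher Information along the heat flow\\ determines the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a module of grid cells with Gaussian tuning curves and uniformly distributed phases, the resolution is, up to normalization, the Fisher Information of the heat kernel of a flat torus $\R^d/L$. We prove that this function of the Gaussian parameter, known on any open interval, determines the lattice $L$ up to isometry, in every dimension. The same holds for the entropy of the heat kernel, although the spectrum does not determine $L$ when $d\geq 4$. We also classify the lattices that are critical for this Fisher Information on an interval of scales: they are exactly those whose automorphism group acts irreducibly on $\R^d$. For phases uniformly distributed in a ball, the same criterion holds outside a finite set of radii that may depend on the lattice. In particular, the criterion by strongly eutactic layers stated by B\'etermin fails in dimension 24. These results follow from the linear independence of the Fisher Informations of non-isometric indecomposable lattices, which we obtain from an expansion beyond all orders and from the geometry of theta divisors.
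\end{abstract}

\tableofcontents

\section{Introduction and setting}
\subsection{Presentation of the problem}

The firing rate of a grid cell is an approximately periodic function of the position of the animal \cite{Hafting}. To explain the observed period lattices, Mathis, Stemmler and Herz \cite{Mathis} ranked lattices by the Fisher Information of a population of such cells. B\'etermin \cite{Bet} took up this approach with overlapping Gaussian firing fields. Given a full-rank lattice $L\subset\R^d$, a parameter $\alpha>0$ and a measure $\mu$ describing the phases of the cells, his tuning curve and Fisher Information are
\[
\theta_{L+y}(\alpha):=\sum_{p\in L}e^{-\pi\alpha|p+y|^2},\qquad
\mathcal F^\alpha_\mu(L):=\int \mathcal Q^\alpha_L\,d\mu,\quad\text{where}\quad
\mathcal Q^\alpha_L(y):=\frac{|\nabla_y\theta_{L+y}(\alpha)|^2}{\theta_{L+y}(\alpha)}.
\]
The main example in \cite{Bet} is the Lebesgue measure $\mu=\sigma_R$ on the ball $B_R$. When the phases fill a period cell uniformly, as in \cite{Mathis}, we write $\mathcal F^\alpha(L):=\int_{\R^d/L}\mathcal Q^\alpha_L(y)\,dy$.

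The probability density $u_L(y):=\alpha^{d/2}\theta_{L+y}(\alpha)$ is the heat kernel of $\R^d/L$ at time $1/(4\pi\alpha)$. Its Fisher matrix, Fisher Information and entropy are
\[
J_L(\alpha):=\int_{\R^d/L}\frac{\nabla u_L\nabla u_L^T}{u_L},\qquad
\mathcal I_L(\alpha):=\Tr J_L(\alpha)=\alpha^{d/2}\mathcal F^\alpha(L),\qquad
\mathcal E_L(\alpha):=-\int_{\R^d/L}u_L\log u_L .
\]
They are real-analytic in $\alpha$ and in a basis of $L$. We write $\mathcal L_d(1)$ for the set of lattices of covolume 1, and $\Aut(L)$ for the group of orthogonal maps preserving $L$.

Grid cells occur at many scales, and rescaling a module amounts to changing $\alpha$. Following \cite{Bet}, we call $L$ \emph{volume-stationary} for $\mathcal F$ (resp.\ for $\mathcal F_\mu$) if it is a critical point of $\mathcal F^\alpha$ (resp.\ of $\mathcal F^\alpha_\mu$) in $\mathcal L_d(1)$ for all $\alpha$ in some open interval. Two questions then decide how selective the Fisher Information is.

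\medskip
\noindent\textbf{Rigidity Problem:} Can two non-isometric lattices have the same Fisher Information on an interval of scales?

\smallskip
\noindent\textbf{Stationarity Problem:} Which lattices are volume-stationary?

\medskip
We solve both problems in every dimension for uniform phases, and we transfer the answers to $\sigma_R$ for all but finitely many $R$.

\subsection{Some known results on lattice invariants and critical lattices}

As functions of $\alpha$, the quantities $\max u_L$ and $\int u_L^2$ carry the same information as the spectrum of the torus. They determine $L$ if $d\leq3$ \cite{Schiemann3}. They do not if $d\geq 4$, by the examples of Milnor \cite{Milnor} in dimension 16 and of Schiemann \cite{Schiemann4} in dimension 4. There are complete invariants that record whole Gram matrices, such as the Siegel theta series of degree $d$. Finer invariants built from the heat kernel have been shown to separate particular isospectral pairs: see Cervi\~no and Hein \cite{CH} for Schiemann's pair and Mohades \cite{Mohades} for Milnor's.

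For the Fisher matrix itself, Cho and Jang \cite{ChoJang} found the leading small-time correction to its determinant on flat two-dimensional tori, which involves the length and the number of the shortest vectors. Our Rigidity Problem is also a periodic, multidimensional relative of the MMSE conjecture of Guo, Wu, Shamai and Verd\'u \cite{GWSV}. That conjecture predicted that the entropy along the heat flow determines a law on $\R$ up to isometry, and a counterexample was recently given in \cite{MMSE}. We know of no earlier rigidity theorem for $\mathcal I_L$ or $\mathcal E_L$ in arbitrary dimension.

The Stationarity Problem is understood for the Epstein zeta function and for a large class of pair energies \cite{DR,Gruber,BetMorse}. There, a lattice is volume-stationary if and only if each of its layers $\{p\in L:|p|=\lambda\}$ is \emph{strongly eutactic}, meaning that the sum of $pp^T$ over the layer is a scalar matrix. The same criterion is stated in \cite[Sect.~1.4]{Bet} for $\mathcal F_\mu$ with $\mu$ radial. We return to this statement in Remark \ref{rmk:24}.

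\subsection{Rigidity results}

\begin{thm}[\textbf{The Fisher Information is a complete invariant}]\label{thm:rigid}
\leavevmode
\begin{enumerate}
\item Let $L\subset\R^d$ and $L'\subset\R^{d'}$ be lattices. If $\mathcal I_L=\mathcal I_{L'}$ on an open interval, or $\mathcal E_L=\mathcal E_{L'}$ on an open interval, then $d=d'$ and $L,L'$ are isometric.
\item Let $n=d(d+1)+1$. For almost every $(\alpha_1,\dots,\alpha_n)\in(0,\infty)^n$, the map $L\mapsto(\mathcal F^{\alpha_j}(L))_{j\leq n}$ is injective on the set of all isometry classes of lattices of $\R^d$.
\item If $L,L'\in\mathcal L_d(1)$ are not isometric, there are at most finitely many $R>0$ such that $\mathcal F^\alpha_{\sigma_R}(L)=\mathcal F^\alpha_{\sigma_R}(L')$ for all $\alpha$ in an open interval.
\end{enumerate}
\end{thm}

No genericity or integrality is assumed on the lattices. In particular, the entropy of the heat kernel separates every pair of isospectral, non-isometric flat tori.

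\subsection{Classification of volume-stationary lattices}

\begin{thm}[\textbf{Stationarity is equivalent to symmetry}]\label{thm:stat}
Let $d\geq2$ and $L\in\mathcal L_d(1)$. The following are equivalent:
\begin{enumerate}
\item $L$ is volume-stationary for $\mathcal F$;
\item $J_L(\alpha)$ is a scalar matrix for all $\alpha$ in an open interval;
\item $\Aut(L)$ acts irreducibly on $\R^d$;
\item $L$ is volume-stationary for $\mathcal F_\mu$, for every finite radial measure $\mu$ with compact support;
\item $L$ is volume-stationary for $\mathcal F_{\sigma_R}$, for infinitely many $R>0$.
\end{enumerate}
\end{thm}

Thus, with uniform phases, a module can be optimal on a range of scales, or equally accurate in all directions on such a range, only if its lattice has an irreducible symmetry group.

\begin{remark}[Strongly eutactic layers are not enough]\label{rmk:24}
Let $L\subset\R^{24}$ be even and unimodular. Its theta series weighted by a harmonic quadratic polynomial is a cusp form of weight 14 for $SL_2(\Z)$, and so vanishes \cite[Ch.~18]{CS}. All the layers of $L$ are therefore strongly eutactic. Now take $L=\mathsf E_8\oplus\mathsf D_{16}^+$. Every automorphism preserves the two non-isomorphic components of its root system, so $\Aut(L)$ is reducible. By Theorem \ref{thm:stat}, $L$ is volume-stationary for $\mathcal F_{\sigma_R}$ for at most finitely many $R$, contrary to the statement in \cite[Sect.~1.4]{Bet}. The argument given there treats the squared mean of a discrete Gaussian as a nonzero constant when $\alpha\to0$, whereas this mean tends to zero. In dimensions 2 and 3, condition 3 gives back the list of \cite{Bet}: the square, triangular, simple cubic, FCC and BCC lattices.
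\end{remark}

A lattice is \emph{indecomposable} if it is not the orthogonal sum of two nonzero sublattices. The heat kernel of a product torus is a product, so
\begin{equation}\label{eq:add}
J_{L_1\oplus L_2}=J_{L_1}\oplus J_{L_2}
\end{equation}
for orthogonal sums. Both theorems come from the fact that this rule and isometry invariance generate all linear relations between Fisher matrices.

\begin{thm}[\textbf{Linear independence}]\label{thm:indep}
Let $L_i\subset\R^{d_i}$, $1\leq i\leq r$, be pairwise non-isometric indecomposable lattices. Let $H_i$ be a real symmetric $d_i\times d_i$ matrix commuting with $\Aut(L_i)$. If $\sum_i\Tr(H_iJ_{L_i}(\alpha))=0$ on an open interval, then every $H_i$ is zero.
\end{thm}

The proof has two halves. We first expand the Fisher matrix as $\alpha\to\infty$, to any exponential order, in iterated error integrals. The coefficients of the longest integrals form a formal series in $d+1$ variables, which we call the symbol. We show that the symbol can be read off from the function of the single variable $\alpha$. We then show that symbols cannot cancel, because they have poles on distinct irreducible theta divisors.

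The first half is modelled on the Stokes phenomenon as used by \'Ecalle \cite{Ecalle}, on the relative Watson lemma of Malgrange and Ramis \cite{MR}, and on Chen's iterated integrals \cite{Chen}. We prove directly what we need. Related Borel-plane methods were applied to the scalar MMSE by Zhang \cite{Zhang}. The second half compares the different Laurent expansions of one meromorphic function, as in the theory of amoebas \cite{FPT}, and uses a theorem of Ein and Lazarsfeld \cite{EL}.

\subsection{Conclusion and open problems}

Pair energies depend only on the lengths of the lattice vectors, whereas the Fisher Information retains the whole lattice. Our results do not identify a maximizer at a given $\alpha$. We also do not know whether exceptional radii actually occur in Theorems \ref{thm:rigid} and \ref{thm:stat}, or whether rigidity extends to periodic sets with several points per cell.

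\medskip
\noindent\textbf{Plan of the paper.} The symbol is defined in Section \ref{sec:alt}. Section \ref{sec:iter} deals with iterated error integrals, and Section \ref{sec:exp} shows that relations between Fisher matrices pass to their symbols. Theorem \ref{thm:indep} is proved in Section \ref{sec:div}, and Theorems \ref{thm:rigid} and \ref{thm:stat} in Section \ref{sec:end}.

\section{Alternative formula and definition of the symbol}\label{sec:alt}

Throughout, $\beta=\pi\alpha=t^2$ and $H[x]:=x^THx$.

A \emph{monomial} is a symbol $q^sz^w$ with $s\in\R$ and \emph{frequency} $w\in\R^d$. A \emph{series} $f$ is an arbitrary formal real combination of monomials, and $[\lambda]f$ denotes the coefficient of the monomial $\lambda$. An absolutely convergent series is also viewed as a function of $y\in\C^d$, through
\[
q^sz^w=e^{-\beta(s-2w\cdot y)} .
\]
For $a\in\R^d$, the \emph{$a$-weight} of $q^sz^w$ is $s-2a\cdot w$. The series having only finitely many terms below any given $a$-weight form a ring $\mathcal R_a$. We set $\mathcal O:=\bigcap_a\mathcal R_a$. Multiplication by an element of $\mathcal O$ is given by the same finite convolution sums in every $\mathcal R_a$. It therefore preserves linear relations between series that belong to different rings $\mathcal R_a$. We call $f\in\mathcal O$ \emph{entire} if it converges absolutely for all $\beta>0$ and $y\in\C^d$.

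For a translate $X\subset\R^d$ of a lattice and a symmetric matrix $H$, we define the entire series
\[
\Theta_X:=\sum_{p\in X}q^{|p|^2}z^p,\qquad
N_{X,H}:=\frac12\sum_{p,p'\in X}H[p-p']\,q^{|p|^2+|p'|^2}z^{p+p'} .
\]
Termwise differentiation gives
\begin{equation}\label{eq:N}
4\beta^2N_{X,H}=\Theta_X\Tr(H\nabla^2\Theta_X)-H[\nabla\Theta_X].
\end{equation}
If $p\in X$, then $q^{|p|^2}z^p$ is the only term of least $p$-weight in $\Theta_X$. Hence $\Theta_X$ has an inverse $\Theta_{X,p}^{-1}$ in $\mathcal R_p$, given by a geometric series.

Let $\ell_p(y):=|p|^2-2p\cdot y$, so that $V:=\{y:\ell_p(y)\geq0\ \forall p\in L\}$ is the Voronoi cell of $L$.

\begin{prop}[\textbf{Alternative formula}]\label{prop:alt}
For every lattice $L\subset\R^d$ and every symmetric $H$,
\[
\Tr(HJ_L(\alpha))=2\beta\Tr H-4\beta^2\pi^{-d/2}D_{L,H}(t),\qquad
D_{L,H}(t):=t^d\int_Ve^{-\beta|y|^2}\frac{N_{L,H}(y)}{\Theta_L(y)}\,dy .
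\]
Moreover, $D_{L,H}(t)=O(e^{-c\beta})$ as $\beta\to\infty$, for some $c>0$.
\end{prop}

\begin{proof}
Integration by parts on the torus gives $\Tr(HJ_L)=-\int u_L\Tr(H\nabla^2\log u_L)$. Since $u_L=\alpha^{d/2}e^{-\beta|y|^2}\Theta_L$, the formula follows from \eqref{eq:N}. On $V$ we have $\Theta_L\geq1$ and $|y|^2+\ell_p(y)=|y-p|^2\geq|p|^2/4$. The term $(p,p')$ of the integrand is thus at most $|H[p-p']|e^{-\beta\max(|p|,|p'|)^2/4}$ in absolute value, which gives the bound.
\end{proof}

An isometry $g(w)=Ow+c$ of $\R^d$ acts linearly on series by
\[
g_*(q^nz^w):=q^{\,n-|w|^2+|g(w)|^2}z^{g(w)} .
\]
This is the ring isomorphism $\mathcal R_0\to\mathcal R_c$, $q^nz^w\mapsto q^{n+2c\cdot Ow}z^{Ow}$, followed by multiplication by $q^{|c|^2}z^c$. As $N_{L,H}/\Theta_L$ is homogeneous of degree one in the monomials $q^{|p|^2}z^p$, we get
\begin{equation}\label{eq:g}
g_*\big(N_{L,H}\Theta_{L,0}^{-1}\big)=N_{gL,\,OHO^T}\;\Theta_{gL,\,g(0)}^{-1}.
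\end{equation}

A \emph{flag} $\fl$ of a $k$-dimensional convex polytope $P$ is a chain of faces $P=F_0\supset F_1\supset\dots\supset F_k=\{x_\fl\}$ with $\dim F_j=k-j$. Let $e_j$ be the outward unit normal to $F_j$ in $F_{j-1}$, and put
\[
\h_\fl(w):=\big((x_\fl-w)\cdot e_1,\dots,(x_\fl-w)\cdot e_k\big).
\]
For $P=V$ and $\delta\in\{\pm1\}^d$, the map $g_{\fl,\delta}(w):=(\delta_j(x_\fl-w)\cdot e_j)_{j\leq d}$ is an isometry of $\R^d$.

\begin{defi}[\textbf{Symbol}]
The symbol of $(L,H)$ is the series
\[
\mathsf S_{L,H}:=\sum_{\fl}\sum_{\delta\in\{\pm1\}^d}\delta_1\cdots\delta_d\;(g_{\fl,\delta})_*\big(N_{L,H}\Theta_{L,0}^{-1}\big),
\]
where $\fl$ runs over the flags of $V$.
\end{defi}

By construction, $[q^sz^w]\mathsf S_{L,H}$ is odd in each coordinate of $w$.

\section{Iterated error integrals}\label{sec:iter}

\subsection{Gaussian integrals on polytopes}

For $\h=(h_1,\dots,h_k)\in\R^k$, consider the system
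\begin{equation}\label{eq:ode}
Y_\emptyset=1,\qquad Y_\h'(t)=h_1e^{-h_1^2t^2}\,Y_{(h_2,\dots,h_k)}(t).
\end{equation}
Let $I_\h$ be the solution with $I_\h(0)=0$ for $k\geq1$. It is odd in each $h_j$. We call $\h$ a \emph{word} of length $k$ if all $h_j>0$, and $|\h|$ always denotes the Euclidean norm. For a word $\h$, we define the entire function
\[
\phi_\h(t):=(-1)^k\int_{0<x_1<\dots<x_k}\prod_{j=1}^kh_je^{-h_j^2(2tx_j+x_j^2)}\,dx,\qquad\phi_\emptyset:=1 .
\]
The substitution $t_j=t+x_j$ shows that the functions $\tilde I_\h(t):=e^{-|\h|^2t^2}\phi_\h(t)$ solve \eqref{eq:ode}. By induction on the length, every solution of \eqref{eq:ode} indexed by words has the form $Y_\h=\sum_{\h=\h'\h''}c(\h'')\tilde I_{\h'}$, with constants $c(\h'')$ and $c(\emptyset)=1$. The sum is over the ways of cutting $\h$ into two possibly empty words. Applying this to the solutions $I_\h(t)$ and $(-1)^k\tilde I_\h(-t)$, we find
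\begin{align}
I_\h(t)&=\sum_{\h=\h'\h''}c_1(\h'')\,e^{-|\h'|^2t^2}\phi_{\h'}(t),\label{eq:Iphi}\\
(-1)^k\phi_\h(-t)&=\sum_{\h=\h'\h''}c_2(\h'')\,e^{|\h''|^2t^2}\phi_{\h'}(t).\label{eq:stokes}
\end{align}
Here $c_1(\emptyset)=c_2(\emptyset)=1$, and $c_2(h)=\int_\R he^{-h^2x^2}dx=\sqrt\pi$ for every word of length one. The definition shows that $\phi_\h$ is bounded for $\operatorname{Re}t\geq0$. By \eqref{eq:stokes}, it is then bounded on the sector $|\arg t|\leq3\pi/4$.

For $\h\in\R^k$, we write $\sgn\h:=\prod_j\sgn h_j$ and $\h^+:=(|h_1|,\dots,|h_k|)$.

\begin{lemma}\label{lem:poly}
Let $P$ be a convex polytope of dimension $k$, let $w\in\aff P$, and let $c\in\R$ satisfy $c+|x-w|^2\geq0$ on $P$. Then, for $t>0$,
\[
t^k\int_Pe^{-t^2(c+|x-w|^2)}dx-\sum_{\fl:\ \sgn\h_\fl(w)\neq0}\sgn\h_\fl(w)\;e^{-(c+|\h_\fl(w)|^2)t^2}\phi_{\h_\fl(w)^+}(t)
\]
is a finite linear combination of functions $e^{-st^2}\phi_\h(t)$ with $s\geq0$ and $\h$ of length less than $k$.
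\end{lemma}

\begin{proof}
Put $\gamma_{P,w}(t):=t^k\int_Pe^{-t^2|x-w|^2}dx$. The divergence theorem, applied to the field $(x-w)e^{-t^2|x-w|^2}$, gives $\gamma_{P,w}'=\sum_Fh_Fe^{-h_F^2t^2}\gamma_{F,w_F}$. Here $F$ runs over the facets, $w_F$ is the projection of $w$ on $\aff F$, and $h_F$ is the component of $w_F-w$ along the outward normal. By induction, $\gamma_{P,w}=\sum_\fl I_{\h_\fl(w)}$. This is the classical dissection into orthoschemes.

Formula \eqref{eq:Iphi} now gives the statement, except that terms with $s<0$ may appear. They involve no word of length $k$, because $c+|\h_\fl(w)|^2=c+|x_\fl-w|^2\geq0$. Group all terms as $e^{-ct^2}\gamma_{P,w}=\sum_se^{-st^2}\chi_s(t)$, where $\chi_s$ is a combination of the $\phi_\h$. The left side is $O(t^k)$. If the least $s$ with $\chi_s\not\equiv0$ were negative, we would have $\chi_s(t)=O(e^{-\varepsilon t^2})$ as $t\to+\infty$, for some $\varepsilon>0$. But a bounded holomorphic function on $\operatorname{Re}t>0$ that decays faster than every exponential on $\R_+$ is zero, by Phragm\'en--Lindel\"of. So the terms with $s<0$ can be dropped.
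\end{proof}

\subsection{Independence up to exponentially small errors}

Fix $T>0$. For $j\in\{-3,\dots,3\}$, consider the ray $\Gamma_j:=\{\arg t=j\pi/6\}$ and the sector $S_j:=\{|\arg t-j\pi/6|\leq\pi/4\}$. A \emph{$T$-coefficient} is a pair $a=(c,\kappa)$, where $c\in\C$ and $\kappa$ is holomorphic near the disc $|r|\leq\sqrt T$. It is \emph{constant} if $\kappa=0$. It defines seven entire functions
\[
a^{[j]}(t):=c+\int_0^{\sqrt Te^{-ij\pi/6}}e^{-t^2r^2}\kappa(r)\,dr .
\]
A \emph{$T$-expression} is a finite formal sum $\Psi=\sum_\h a_\h\phi_\h$ with $T$-coefficients, and we put $\Psi^{[j]}:=\sum_\h a_\h^{[j]}\phi_\h$. We say that $\Psi$ has \emph{depth $k$} if its words have length at most $k$ and those of length $k$, if any, have constant coefficients.

Each $\Psi^{[j]}$ is bounded on $S_j$. If $|j-j'|=1$, then $a^{[j']}-a^{[j]}$ is an integral over an arc of $|r|=\sqrt T$ on which $\operatorname{Re}(t^2r^2)\geq T|t|^2/2$ for $t\in\Gamma_j$. Hence
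\begin{equation}\label{eq:adj}
\Psi^{[j']}-\Psi^{[j]}=O(e^{-T|t|^2/2})\quad\text{on }\Gamma_j .
\end{equation}

\begin{lemma}\label{lem:watson}
If $\Psi^{[j]}=O(e^{-\varepsilon|t|^2})$ on $\Gamma_j$ for some $j$ and some $\varepsilon>0$, then $\Psi^{[j]}=O(e^{-T|t|^2})$ on $\Gamma_j$ for every $j$.
\end{lemma}

\begin{proof}
Let $|j'-j|=1$ and $\varepsilon':=\min(2\varepsilon,T)$. The function $\Psi^{[j']}(t)\exp(\varepsilon't^2e^{-ij'\pi/3})$ is $O(e^{T|t|^2})$ on $S_{j'}$ and bounded on both edges of $S_{j'}$. By \eqref{eq:adj}, it is also bounded on $\Gamma_j$. This ray cuts $S_{j'}$ into two sectors of opening less than $\pi/2$. By Phragm\'en--Lindel\"of, the function is bounded on $S_{j'}$. So the hypothesis holds for $(j',\varepsilon')$. Finitely many such steps reach any index with the rate $T$.
\end{proof}

\begin{prop}[\textbf{Independence of the longest words}]\label{prop:words}
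Let $(\Psi_s)$ be a finite family of $T$-expressions of depth $k$, indexed by distinct numbers $s\geq0$. Assume that, for some $j$,
\[
\sum_se^{-s|t|^2}\Psi_s^{[j]}(t)=O(e^{-T|t|^2})\quad\text{on }\Gamma_j .
\]
If $s<T$ and $\h$ is a word of length $k$ with $|\h|^2<T$, then the coefficient of $\phi_\h$ in $\Psi_s$ is zero.
\end{prop}

\begin{proof}
We first check that Lemma \ref{lem:watson} applies to every $\Psi_s$ with $s<T$, taking the indices in increasing order. The earlier terms of the sum are $O(e^{-T|t|^2})$ by that lemma, since their indices are nonnegative. The later ones are $O(e^{-s'|t|^2})$ for some $s'>s$. So $\Psi_s^{[j]}$ is exponentially small on $\Gamma_j$, as required.

Fix $s<T$ and write $\Psi_s=\sum a_\h\phi_\h$. We argue by induction on $k$. If $k=0$, then $\Psi_s$ is a constant that tends to zero, so it vanishes. Let $k\geq1$. For $a=(c,\kappa)$, put $\check a:=(c,\,r\mapsto-\kappa(-r))$, so that $a^{[-3]}(-t)=\check a^{[3]}(t)$. For $t\in\Gamma_3$ we have $-t\in\Gamma_{-3}$ and $t^2=-|t|^2$. Lemma \ref{lem:watson} and \eqref{eq:stokes} give
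\[
\sum_{\omega\geq0}e^{-\omega|t|^2}\,\Xi_\omega^{[3]}(t)=\Psi_s^{[-3]}(-t)=O(e^{-T|t|^2}),\qquad
\Xi_\omega:=\sum_{\h',\h'':\ |\h''|^2=\omega}\pm\,c_2(\h'')\,\check a_{\h'\h''}\,\phi_{\h'},
\]
where the sign is given by the parity of the length of $\h'\h''$. Let $\omega=h^2$ with $h>0$. The words of $\Xi_\omega$ have length at most $k-1$, and a word $\h'$ of length $k-1$ has the constant coefficient $(-1)^k\sqrt\pi\,a_{\h'h}$. Thus $\Xi_\omega$ has depth $k-1$. The first paragraph made no use of the depth, so it shows that $\Xi_\omega^{[3]}=O(e^{-T|t|^2})$ on $\Gamma_3$ when $\omega<T$. The induction hypothesis, applied to $\Xi_\omega$ alone with index $0$, gives $a_{\h'h}=0$ whenever $\h'h$ has length $k$ and $|\h'h|^2<T$.
\end{proof}

\section{Expansion for narrow tuning curves}\label{sec:exp}

We now expand $D_{L,H}$ in $T$-expressions. The main point is that the error made by truncating the geometric series for $1/\Theta_L$ is concentrated near proper faces of $V$, and so produces only words of length less than $d$. To separate the variables near a face, we use the following decomposition. For a face $G$, let $G^\perp$ be the linear space orthogonal to $\aff G$.

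\begin{lemma}\label{lem:cut}
Let $F$ be a nonempty proper face of $V$, and let $W$ be the linear space parallel to $\aff F$. There are $c>0$ and a decomposition $\mathbf 1_V=f+\sum_Gf_G$ into bounded measurable functions, where $G$ runs over the nonempty faces of $F$, such that:
\begin{enumerate}
\item $f_G(x+y)=\mathbf 1_G(x)\chi_G(y)$ for $x\in\aff G$ and $y\in G^\perp$, where $\chi_G$ is invariant under positive dilations and $\dist(y,W)\geq c|y|$ on its support;
\item $\dist(y,\aff F)\geq c(1+|y|)$ on the support of $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct the $\chi_G$ by decreasing dimension, starting from $G=F$, so that
\begin{itemize}
\item[(a)] $\mathbf 1_V=\sum_{G'\supseteq G}f_{G'}$ near every relative interior point of $G$;
\item[(b)] $\chi_G$ vanishes near every nonzero point of $W\cap G^\perp$.
\end{itemize}
Note that (b) makes $f_G$ vanish near every point of $\aff F\setminus G$.

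Let $x_0$ be a relative interior point of $G$ and put $r_G:=\mathbf 1_V-\sum_{G'\supsetneq G}f_{G'}$. Near $x_0$, the polytopes $V$ and $G'$ agree with their tangent cones along $G$. For small $u$, the value $r_G(x_0+u)$ is therefore a dilation-invariant function of the projection of $u$ on $G^\perp$, and this function does not depend on $x_0$. We take it as $\chi_G$. Then (a) holds.

For (b), let $0\neq y\in W\cap G^\perp$ and $x_1:=x_0+\varepsilon y\in\aff F$, with $\varepsilon>0$ small. We must show that $r_G=0$ near $x_1$. If $x_1\notin F$, then $x_1\notin V$, and all terms of $r_G$ vanish near $x_1$. Otherwise $x_1$ is a relative interior point of a face $G_1\supsetneq G$ of $F$. The terms $f_{G'}$ of $r_G$ with $G'\not\supseteq G_1$ vanish near $x_1$, and (a) for $G_1$ gives the claim.

Point 1 follows from (b) by compactness of the unit sphere. By (a) and (b), $f:=\mathbf 1_V-\sum_Gf_G$ vanishes near every point of $\aff F$. By point 1, $\dist(y,\aff F)\geq c|y|-C$ on its support, for some $C$. These two facts give point 2, after decreasing $c$.
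\end{proof}

\begin{prop}[\textbf{Expansion beyond all orders}]\label{prop:exp}
Let $L\subset\R^d$ be a lattice and $H$ a symmetric matrix. Fix $T>0$, $s_0\in\R$ and a word $\h_0$ of length $d$. There are $T$-expressions $\Psi_s$ of depth $d$, zero except for finitely many $s\geq0$, such that
\[
D_{L,H}(t)=\sum_se^{-st^2}\Psi_s^{[0]}(t)+O(e^{-Tt^2})\quad\text{as }t\to+\infty,
\]
and such that the coefficient of $\phi_{\h_0}$ in $\Psi_{s_0}$ is $[q^{s_0}z^{\h_0}]\mathsf S_{L,H}$.
\end{prop}

\begin{proof}
Write $N_{L,H}\Theta_{L,0}^{-1}=\sum b(n,w)q^nz^w$. The number $[q^{s_0}z^{\h_0}]\mathsf S_{L,H}$ involves only finitely many $b(n,w)$, all with $n\leq n_0$, say.

\medskip
\noindent\emph{Step 1: Taylor expansion.} Let $E$ be the set of nonzero vectors of $L$ in a large ball, of radius at least $\sqrt{n_0}$. With $\zeta_0:=1$, the function
\[
\Phi(\zeta):=\frac{\frac12\sum_{p,p'\in E\cup\{0\}}H[p-p']\zeta_p\zeta_{p'}}{1+\sum_{p\in E}\zeta_p}
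\]
is smooth on $[0,1]^E$. We have $\ell_p\geq|p|^2/2$ on $V$ for large $|p|$. So, if the ball is large enough, $N_{L,H}/\Theta_L=\Phi(\zeta)+O(e^{-(T+1)\beta})$ uniformly on $V$, where $\zeta_p=e^{-\beta\ell_p(y)}$. We fix such an $E$.

Let $K\geq2$ and $M_0$ be large integers, chosen below, and let $m:=M_0K^{|E|}$. Taylor's formula with integral remainder, in each variable successively, gives
\begin{equation}\label{eq:taylor}
\Phi(\zeta)=\sum_{k\in\{0,\dots,m\}^E}\zeta^k\,\Phi_k(\zeta),
\end{equation}
where $\Phi_k$ is continuous on $[0,1]^E$ and depends only on those $\zeta_p$ for which $k_p=m$.

\medskip
\noindent\emph{Step 2: the main terms.} The terms with all $k_p<m$ add up to a finite series $\sum\tilde b(n,w)q^nz^w$, in which $n-2w\cdot y\geq0$ on $V$. If $M_0$ is large, then $\tilde b(n,w)=b(n,w)$ for $n\leq n_0$. The monomial $q^nz^w$ contributes
\[
t^d\int_Ve^{-t^2(n-|w|^2+|y-w|^2)}dy .
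\]
By Lemma \ref{lem:poly}, this has the required form. The coefficient of $e^{-st^2}\phi_\h$, for $\h$ of length $d$, is $[q^sz^\h]\sum_{\fl,\delta}\delta_1\cdots\delta_d\,(g_{\fl,\delta})_*(q^nz^w)$. The main terms thus give the stated coefficient of $\phi_{\h_0}$. It remains to show that the other terms of \eqref{eq:taylor} contribute only shorter words.

\medskip
\noindent\emph{Step 3: localization of a remainder.} Fix $k$ with $k_p=m$ for some $p$. One of the $|E|$ intervals $[M_0K^{i-1},M_0K^i)$, $1\leq i\leq|E|$, contains no $k_p$. Call it $[M/K,M)$, and set
\[
E_1:=\{p\in E:k_p\geq M\}\neq\emptyset,\qquad\ell:=\sum_{p\in E\setminus E_1}k_p\ell_p,\qquad F:=\{y\in V:\ell_p(y)=0\ \forall p\in E_1\}.
\]
In the rest of the proof, $c,C>0$ depend only on $L$ and $E$, which is possible because there are finitely many sets $E_1$. The constants implied by $O(\cdot)$ may also depend on $H$, $T$, $m$ and $k$. We have $\ell\geq0$ on $V$ and $|\ell(0)|+|\nabla\ell|\leq CM/K$.

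If $F$ is empty, then $\sum_{p\in E_1}\ell_p\geq c$ on $V$. The term then contributes $O(t^de^{-cM\beta})$, which is $O(e^{-T\beta})$ for large $M_0$.

Otherwise $F$ is a proper face. Let $y_F$ be a relative interior point of $F$, let $W$ be as in Lemma \ref{lem:cut}, and let $\mathcal C:=\R_+(V-y_F)$. This closed cone is invariant under translations by $W$. On $\mathcal C$, the forms $u\mapsto-2p\cdot u$, $p\in E_1$, are nonnegative, and their common zero set is $W$. For $u\in\mathcal C$, let $\varrho(u)$ be the value of $\Phi_k\prod_{p\in E_1}\zeta_p^{k_p}$ at $\zeta_p=e^{2p\cdot u}$. Put $\varrho:=0$ outside $\mathcal C$. Then $\varrho$ is $W$-invariant and
\[
\varrho(u)=O\big(e^{-cM\dist(u,W)}\big).
\]
Our term contributes to $D_{L,H}$ the quantity
\begin{equation}\label{eq:rem}
t^d\int_{\R^d}\mathbf 1_V(y)\,e^{-\beta(|y|^2+\ell(y))}\varrho(\beta(y-y_F))\,dy .
\end{equation}
We choose first $K$ and then $M_0$ so large that
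\begin{equation}\label{eq:choice}
c^2M-CM/K-C\geq\max(T+1,3\sqrt T)\quad\text{for all }M\geq M_0 .
\end{equation}

\medskip
\noindent\emph{Step 4: separation of variables.} Insert the decomposition of Lemma \ref{lem:cut} into \eqref{eq:rem}. On the support of $f$, the integrand is $O(e^{-\beta(|y|^2+T+1)})$ by \eqref{eq:choice}. So $f$ contributes $O(e^{-T\beta})$.

Let $G$ be a face of $F$ and $e:=d-\dim G\geq1$. For $x\in G$ and $y\in G^\perp$, we have
\[
|x+y|^2+\ell(x+y)=|x|^2+\ell(x)+|y|^2+\eta\cdot y,\qquad\varrho(\beta(x+y-y_F))=\varrho(\beta y).
\]
Here $\eta$ is the projection of $2x+\nabla\ell$ on $G^\perp$. It does not depend on $x$, and $|\eta|\leq C+CM/K$. The contribution of $f_G$ is therefore the product
\[
\Big(t^{\dim G}\int_Ge^{-\beta(|x|^2+\ell(x))}dx\Big)\Big(t^e\int_{G^\perp}e^{-\beta|y|^2}\rho(\beta y)\,dy\Big),\qquad\rho(u):=\chi_G(u)e^{-\eta\cdot u}\varrho(u).
\]
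By Lemma \ref{lem:poly}, the first factor is a combination of functions $e^{-st^2}\phi_\h$ with $s\geq0$ and $\h$ of length less than $d$. In particular, it is bounded. By \eqref{eq:choice}, $\rho(u)=O(e^{-3\sqrt T|u|})$. Substituting $u=\beta y$ and writing the Gaussian as a Fourier integral, we see that the second factor equals
\[
\int_0^\infty e^{-t^2r^2}\kappa(r)\,dr,\qquad
\kappa(r):=\pi^{-e/2}r^{e-1}\int_{\mathbb S^{e-1}}\int_{G^\perp}e^{2ir\omega\cdot u}\rho(u)\,du\,d\omega .
\]
The function $\kappa$ is holomorphic for $|\operatorname{Im}r|<\frac32\sqrt T$ and is $O(r^{e-1})$ on $\R_+$. So the second factor is $a^{[0]}(t)+O(e^{-Tt^2})$, for the $T$-coefficient $a=(0,\kappa)$. This completes the proof.
\end{proof}

\begin{prop}[\textbf{Relations pass to the symbols}]\label{prop:symbol}
Let $L_i\subset\R^{d_i}$ be finitely many lattices, let $H_i$ be symmetric, and let $d:=\max d_i$. If $\sum_i\Tr(H_iJ_{L_i})=0$ on an open interval, then $\sum_{i:\,d_i=d}\mathsf S_{L_i,H_i}=0$.
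\end{prop}

\begin{proof}
By analyticity, the relation holds for all $\alpha>0$. Letting $\beta\to\infty$ in Proposition \ref{prop:alt}, we get $\sum_i\Tr H_i=0$, and then $\sum_i\pi^{-d_i/2}D_{L_i,H_i}\equiv0$. Fix $s_0\in\R$, a word $\h_0$ of length $d$, and $T>\max(s_0,|\h_0|^2)$. Expand each $D_{L_i,H_i}$ by Proposition \ref{prop:exp}, using $(s_0,\h_0)$ when $d_i=d$. The lattices with $d_i<d$ give no word of length $d$. Proposition \ref{prop:words} shows that $[q^{s_0}z^{\h_0}]\sum_{d_i=d}\mathsf S_{L_i,H_i}=0$. The remaining coefficients vanish because symbols are odd in each coordinate of the frequency.
\end{proof}

\section{Theta divisors - Proof of Theorem \ref{thm:indep}}\label{sec:div}

\subsection{Complex zeros of the tuning curve}

For fixed $\beta$, let $Z_X:=\{y\in\C^d:\Theta_X(y)=0\}$. Up to a factor without zeros, $\Theta_{L+c}(y)$ equals $\Theta_L(y-c)$. Hence $Z_{L+c}=Z_L+c$.

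We use the following facts on the theta divisor $\Delta$ of a principally polarized complex abelian variety $A$ of dimension $d\geq2$.
\begin{itemize}
\item $\Delta$ is ample and reduced, and no nonzero translation preserves it. If it is reducible, then $A$ is a product of two principally polarized abelian varieties of positive dimension \cite[Ch.~4, Thm.~4.3.1]{BL}.
\item If $\Delta$ is irreducible, then its Gauss map to $\mathbb P^{d-1}$ is dominant \cite[Prop.~4.4.2]{BL}, and $\Delta$ is normal \cite[Thm.~1]{EL}.
\item $\Delta$ is connected and $\pi_1(\Delta)\to\pi_1(A)$ is onto, by the Lefschetz theorem for ample divisors \cite[Sect.~3.1]{Laz}.
\end{itemize}

\begin{lemma}\label{lem:div}
Let $L\subset\R^d$ be indecomposable, with $d\geq2$. For all $\beta$ outside a countable set and every real translate $X$ of $L$:
\begin{enumerate}
\item $Z_X$ is an irreducible analytic hypersurface of $\C^d$;
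\item $\{c\in\R^d:Z_X+c=Z_X\}=L$;
\item no nonzero homogeneous polynomial vanishes on $\{\nabla\Theta_X(y):y\in Z_X\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $X=L=M\Z^d$. Then $\Theta_L$ is the Riemann theta function with period matrix $i\alpha M^TM$, evaluated at $-i\alpha M^Ty$. So $Z_L$ is the preimage of the theta divisor $\Delta$ of $A=\C^d/(L+i\alpha^{-1}L^*)$, where $L^*$ is the dual lattice. The polarization is $\alpha$ times the standard Hermitian form.

Suppose that $\Delta$ is reducible. The projection on a factor of $A$ lifts to an orthogonal projection $\Pi\neq0,\mathrm{Id}$ of $\C^d$ which maps the period lattice into itself. Write $\Pi=\Pi_1+i\Pi_2$ with real matrices. Then
\[
\Pi_1L\subset L,\qquad\alpha\Pi_2L\subset L^*,\qquad\alpha^{-1}\Pi_2L^*\subset L .
\]
Thus $\alpha\Pi_2$ and $\alpha^{-1}\Pi_2$ lie in fixed countable sets. This forces $\Pi_2=0$, except for countably many $\alpha$. If $\Pi_2=0$, then $L=\Pi L\oplus(\mathrm{Id}-\Pi)L$ is decomposable, which is excluded.

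So $\Delta$ is irreducible outside a countable set of parameters. Its preimage $Z_L$ is then normal and connected, hence irreducible. Points 2 and 3 follow from the triviality of the stabilizer of $\Delta$ and from the dominance of the Gauss map.
\end{proof}

\subsection{Expansions in different Voronoi cells do not cancel}

\begin{prop}[\textbf{Non-cancellation}]\label{prop:cancel}
Let $X$ be a translate of an indecomposable lattice $L\subset\R^d$, with $d\geq2$. Let $P\subset X$ be finite and nonempty, let $m_p$, $p\in P$, be nonzero real numbers, and let $f$ be an entire series. If
\begin{equation}\label{eq:hyp}
\sum_{p\in P}m_p\,f\,\Theta_{X,p}^{-1}\in\mathcal O,
\end{equation}
then $f$ vanishes on $Z_X$ for all $\beta\geq\beta_0(L)$ outside the countable set of Lemma \ref{lem:div}.
\end{prop}

\begin{proof}
All frequencies of the series $\Theta_{X,p}^{-1}$ lie in $-X$. If we split $f$ according to the class of the frequency modulo $L$, each part therefore satisfies \eqref{eq:hyp}. It suffices to treat one part. After multiplication by a monomial, we may assume that the frequencies of $f$ lie in $X$.

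Let $\tau_p(q^sz^w):=q^{s+2p\cdot w}z^w$, which corresponds to the substitution $y\mapsto y-p$. Write $\Theta:=\Theta_L$ and $\Theta^{-1}:=\Theta_{L,0}^{-1}$. Since $\Theta_X=q^{|p|^2}z^p\,\tau_p\Theta$ for $p\in X$, the hypothesis reads
\begin{equation}\label{eq:hyp2}
\sum_{p\in P}\tau_p(f_p\Theta^{-1})\in\mathcal O,\qquad f_p:=\tau_{-p}\big(m_pq^{-|p|^2}z^{-p}f\big).
\end{equation}
Each $f_p$ is entire, with frequencies in $L$. It is enough to show that one $f_p$ vanishes on $Z_L$.

\medskip
\noindent\emph{Step 1: a formal branch of $Z_L$.} Let $v$ be a shortest nonzero vector of $L$. Write $L=\Z v+L'$ with $L'$ of rank $d-1$, and put $\xi:=q^{|v|^2}z^v$. We have $|p|^2>p\cdot v$ for $p\in L\setminus\{0,v\}$. Take $a\in v/2+v^\perp$ close to $v/2$; from now on, weight means $a$-weight. Then $\xi$ has weight zero and
\[
\Theta=1+\xi+\Theta_+,
\]
where all terms of $\Theta_+$ have positive weight. Let $\Lambda\subset\R$ be the countable group generated by the $|p|^2$, $p\in L$. No nonzero $w\in L'$ is parallel to $v$, so we can also require that $2a\cdot w\notin\Lambda$ for all such $w$. Distinct monomials $q^sz^w$ with $(s,w)\in\Lambda\times L'$ then have distinct weights.

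Let $\mathcal R$ and $\mathcal R'$ be the subrings of $\mathcal R_a$ formed by the series with frequencies in $L$ and in $L'$, respectively. An element of $\mathcal R$ is a sum $h(\xi)=\sum_{j\in\Z}h_j\xi^j$, where $h_j\in\mathcal R'$ and the least weight of $h_j$ tends to infinity with $|j|$. We may substitute for $\xi$ any element of $\mathcal R'$ that equals $-1$ up to terms of positive weight. Starting from $-1$, the iteration $x\mapsto-1-\Theta_+(x)$ gains a fixed positive weight at each step. It converges to a root of $\Theta$ of the form
\[
\xi_0=-\frac1{1+\psi}\in\mathcal R',\qquad\psi=\sum_{k\geq1}c_k\mathsf m_k,\qquad\mathsf m_k=q^{s_k}z^{w_k},\quad c_k\neq0 .
\]
The sum may be finite. Since $(s_k,w_k)\in\Lambda\times L'$, we can list the $\mathsf m_k$ by strictly increasing positive weight.

For $h\in\mathcal R$, the quotient $(h(\xi)-h(\xi_0))/(\xi-\xi_0)$, computed term by term, belongs to $\mathcal R$. In particular $\Theta=(1+(1+\psi)\xi)\,U$, where $U\in\mathcal R$ equals $1$ up to terms of positive weight and is thus a unit. Put $\rho_p:=f_p(\xi_0)/U(\xi_0)\in\mathcal R'$. Then $f_p=\rho_pU+\Theta\tilde f_p$ for some $\tilde f_p\in\mathcal R$, and
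\begin{equation}\label{eq:division}
f_p\Theta^{-1}=\tilde f_p+\sum_{n\geq0}(-1)^n\rho_p\,\xi^n(1+\psi)^n .
\end{equation}
To justify \eqref{eq:division}, enlarge $\mathcal R$ by allowing each monomial of $\mathcal R'$ to carry a coefficient in $\R((\xi))$, still with finitely many such monomials below each weight. In this ring, the inverse of $\Theta$ is $\sum_j(-\Theta_+)^j(1+\xi)^{-j-1}$. This is a rearrangement of $\Theta^{-1}=\sum_n(-\xi-\Theta_+)^n$, in which each monomial occurs finitely often. So we may compute $f_p\Theta^{-1}$ in the larger ring, where \eqref{eq:division} is a geometric series.

\medskip
\noindent\emph{Step 2: the branch converges.} The elements of $\mathcal R'$ have the submultiplicative, possibly infinite, norm
\[
\Big\|\sum c_{s,w}q^sz^w\Big\|:=\sum|c_{s,w}|\,e^{-\beta(s-2a\cdot w)+|w|} .
\]
Write $\Theta_+=\sum_jC_j\xi^j$. Its weights are positive and grow quadratically with the frequency, so $\sum_j(1+|j|)2^{|j|}\|C_j\|\to0$ as $\beta\to\infty$. For $\beta\geq\beta_0(L)$, the iteration of Step 1 is then a contraction of the ball $\|x+1\|\leq1/2$. Hence $\|\xi_0+1\|\leq1/2$.

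Fix such a $\beta$, outside the countable set. Let $v^*\perp L'$ satisfy $v\cdot v^*=1$. The series $\xi_0$ defines a holomorphic function without zeros on $\Omega:=\{|\operatorname{Re}y-a|<1/(2\beta)\}+\C v^*$. This function is constant in the direction $v^*$, while $\xi(y+\zeta v^*)=e^{2\beta\zeta}\xi(y)$. Therefore
\[
Z^0:=\{y\in\Omega:\xi(y)=\xi_0(y)\}
\]
is a nonempty smooth hypersurface. By absolute convergence, an entire series $h\in\mathcal R$ with $h(\xi_0)=0$ vanishes on $Z^0$. In particular $Z^0\subset Z_L$. As $Z_L$ is irreducible, every entire function that vanishes on $Z^0$ vanishes on $Z_L$. It thus suffices to prove that $\rho_p=0$ for some $p\in P$.

We also obtain that $v,w_1,w_2,\dots$ span $\R^d$. Indeed, a vector $e$ orthogonal to all of them is everywhere tangent to $Z^0$. Then $e\cdot\nabla\Theta$ vanishes on $Z^0$, hence on $Z_L$, and $e=0$ by Lemma \ref{lem:div}.

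\medskip
\noindent\emph{Step 3: isolating one cell.} Let $Q\subset P$ be nonempty, let $\mathsf m$ be a monomial of frequency $w$, and let $\chi\in\mathcal R'$ have only terms of positive weight. Let $Q(w)$ be the set where $p\mapsto p\cdot w$ is minimal on $Q$, and pick $p_0\in Q(w)$. For every monomial $\lambda$ and all large $n$,
\begin{equation}\label{eq:select}
\big[\lambda\,\tau_{p_0}(\mathsf m)^n\big]\sum_{p\in Q}\tau_p\big(\rho_p\mathsf m^n(1+\chi)^n\big)
=\sum_{j\geq0}\binom nj\,[\lambda]\sum_{p\in Q(w)}\tau_p(\rho_p\chi^j).
\end{equation}
Indeed, the term of index $p$ on the left is the coefficient of $\tau_{-p}(\lambda)\,q^{-2n(p-p_0)\cdot w}$ in $\rho_p(1+\chi)^n$. The weights in this last series are bounded below uniformly in $n$. So the indices $p\notin Q(w)$ contribute nothing for large $n$, and the binomial formula gives \eqref{eq:select}. Since $\chi$ has positive weight, only a bounded range of $j$ contributes on the right. If the left side vanishes for all large $n$, each term on the right therefore vanishes, the polynomials $\binom nj$ being linearly independent.

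Take first $Q=P$, $\mathsf m=\xi$, $\chi=\psi$, and $\lambda$ with frequency in $L'$. Insert \eqref{eq:division} into \eqref{eq:hyp2} and extract the coefficient of $\lambda\tau_{p_0}(\xi)^n$. For each $p\in P$, the monomials $\tau_{-p}(\lambda\tau_{p_0}(\xi)^n)$, $n\geq0$, are distinct and their weights are bounded above. So for large $n$ they do not occur in $\tilde f_p$, and the element of $\mathcal O$ in \eqref{eq:hyp2} does not contribute either. In the sum in \eqref{eq:division}, only the term of index $n$ has the right frequency modulo $L'$. The left side of \eqref{eq:select} thus vanishes for large $n$. With $P_1:=P(v)$ and $\psi_1:=\psi$, this proves the case $k=1$ of
\begin{equation}\label{eq:ind}
\sum_{p\in P_k}\tau_p(\rho_p\psi_k^j)=0\quad\text{for all }j\geq0 .
\end{equation}

Put $c_0\mathsf m_0:=1$, $w_0:=0$ and $\psi_k:=(c_{k-1}\mathsf m_{k-1})^{-1}\sum_{l\geq k}c_l\mathsf m_l$. As long as $\mathsf m_k$ exists, we have
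\[
\psi_k=\frac{c_k\mathsf m_k}{c_{k-1}\mathsf m_{k-1}}\,(1+\psi_{k+1}),
\]
and $\psi_{k+1}$ has only terms of positive weight. Apply \eqref{eq:select} with $Q=P_k$, $\mathsf m=\mathsf m_k/\mathsf m_{k-1}$ and $\chi=\psi_{k+1}$. It shows that \eqref{eq:ind} for $k$ implies \eqref{eq:ind} for $k+1$, with the nonempty set $P_{k+1}:=P_k(w_k-w_{k-1})$.

The scalar products with $v,w_1,\dots,w_k$ are all constant on $P_{k+1}$. By Step 2, these vectors span $\R^d$ for some $k$. Then $P_{k+1}$ is a single point $p$, and \eqref{eq:ind} with $j=0$ gives $\rho_p=0$.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Suppose that the relation is nontrivial. Discard the indices with $H_i=0$ and let $d:=\max d_i$. If $d=1$, then $L_i=a_i\Z$ with distinct $a_i>0$. By Poisson summation, $J_{a\Z}(\alpha)\sim8\pi^2a^{-2}e^{-2\pi/(\alpha a^2)}$ as $\alpha\to0$, so there is no such relation.

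Let $d\geq2$. Proposition \ref{prop:symbol} and \eqref{eq:g} give
\begin{equation}\label{eq:final}
\sum_{i:\,d_i=d}\ \sum_{\fl,\delta}\delta_1\cdots\delta_d\;N_{gL_i,\,OH_iO^T}\;\Theta^{-1}_{gL_i,\,g(0)}=0,
\end{equation}
where $g=g_{\fl,\delta}$ is built from the Voronoi cell of $L_i$ and $O$ is its linear part. Fix one of the sets $X=gL_i$ that appear. All terms with this $X$ have the same index $i$, since the lattices are not isometric. Their linear parts differ by automorphisms of $L_i$, so they share the same matrix $H:=OH_iO^T\neq0$.

We claim that $\delta$ is determined by $X$ and $p=g(0)$. Indeed, $g$ maps the Voronoi cell of $L_i$ onto the Voronoi cell $V_p$ of $p$ in $X$. It maps the face $F_{j-1}$ of the flag onto $V_p\cap\{y_1=\dots=y_{j-1}=0\}$. On this set, $\delta_jy_j$ is nonnegative and not identically zero, which determines $\delta_j$. Terms with the same pair $(X,p)$ thus have the same sign. So the part of \eqref{eq:final} attached to $X$ is $\sum_{p\in P}m_pN_{X,H}\Theta_{X,p}^{-1}$, with $P\neq\emptyset$ and all $m_p\neq0$.

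Multiply \eqref{eq:final} by the product of the $\Theta_{X'}$, where $X'$ runs over the other sets that appear. The terms attached to these sets become elements of $\mathcal O$. Hence \eqref{eq:hyp} holds for
\[
f:=N_{X,H}\prod_{X'\neq X}\Theta_{X'} .
\]
Choose $\beta$ large and outside the countable sets of Lemma \ref{lem:div} for all the lattices involved. By Proposition \ref{prop:cancel}, $f$ vanishes on the irreducible set $Z_X$, so one of its factors does.

If $N_{X,H}$ vanishes on $Z_X$, then so does $H[\nabla\Theta_X]$, by \eqref{eq:N}. This contradicts point 3 of Lemma \ref{lem:div}. If $\Theta_{X'}$ vanishes on $Z_X$, then $Z_X=Z_{X'}$, since both hypersurfaces are irreducible. By point 2 of the lemma, $X$ and $X'$ are translates of the same lattice, say $X'=X+c$. Then $Z_X+c=Z_X$, so $c$ belongs to that lattice and $X'=X$. This is again a contradiction.
\end{proof}

\section{Rigidity and stationarity - Proofs of Theorems \ref{thm:rigid} and \ref{thm:stat}}\label{sec:end}

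For a traceless symmetric matrix $H$, let $\partial_H$ denote the derivative at $\varepsilon=0$ along $L_\varepsilon:=e^{\varepsilon H}L$. A rotation-invariant functional is critical at $L$ in $\mathcal L_d(1)$ if and only if all these derivatives vanish.

\begin{lemma}\label{lem:deriv}
We have $\mathcal I_L=-4\pi\alpha^2\partial_\alpha\mathcal E_L$ and $\partial_H\mathcal I_L=2\alpha^2\partial_\alpha\big(\alpha^{-1}\Tr(HJ_L)\big)$.
\end{lemma}

\begin{proof}
Pulled back to $\R^d/L$, the density $u_{L_\varepsilon}$ is the periodized Gaussian $u$ with covariance $C=e^{-2\varepsilon H}/(2\pi\alpha)$. A variation $\dot C$ changes it by $\dot u=\frac12\Tr(\dot C\nabla^2u)$. After integration by parts, the entropy changes by $\frac12\Tr(\dot CJ_L)$ at $\varepsilon=0$; this is de Bruijn's identity. Varying $\alpha$ gives the first formula. Varying $\varepsilon$ gives $\partial_H\mathcal E_L=-\Tr(HJ_L)/(2\pi\alpha)$, and the second formula follows by exchanging the derivatives.
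\end{proof}

\begin{lemma}\label{lem:ball}
Let $d\geq2$, $L\in\mathcal L_d(1)$ and $\alpha>0$. The functions $R\mapsto|B_R|^{-1}\mathcal F^\alpha_{\sigma_R}(L)$ and $R\mapsto|B_R|^{-1}\partial_H\mathcal F^\alpha_{\sigma_R}(L)$ extend real-analytically to $\R$. As $R\to\infty$, they tend to $\mathcal F^\alpha(L)$ and $\partial_H\mathcal F^\alpha(L)$, respectively.
\end{lemma}

\begin{proof}
The mean of $\mathcal Q^\alpha_{L_\varepsilon}$ on $B_R$ is $|B_1|^{-1}\int_{B_1}\mathcal Q^\alpha_{L_\varepsilon}(Ry)\,dy$, which is analytic in $(R,\varepsilon)\in\R^2$. By Fourier expansion, it also equals
\[
\sum_{k\in L^*}c_k(\varepsilon)\,\omega\big(R|e^{-\varepsilon H}k|\big).
\]
Here $c_0(\varepsilon)=\mathcal F^\alpha(L_\varepsilon)$, the $c_k$ and $c_k'$ decay rapidly in $k$, and $\omega(|x|)$ is the Fourier transform of $|B_1|^{-1}\mathbf 1_{B_1}$. We have $\omega(0)=1$, and the asymptotics of Bessel functions give $|\omega(r)|+r|\omega'(r)|=O(r^{-(d-1)/2})$ as $r\to\infty$. Dominated convergence gives both limits.
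\end{proof}

We will use the fact that a real-analytic function on $\R$ with a nonzero limit at $+\infty$ has finitely many positive zeros.

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
1. By Lemma \ref{lem:deriv}, equality of the entropies on an interval implies that of the Fisher Informations. Decompose $L$ and $L'$ into indecomposable summands. Let $L_1,\dots,L_r$ represent the isometry classes that occur, with multiplicities $n_i$ in $L$ and $n_i'$ in $L'$. By \eqref{eq:add}, $\sum_i(n_i-n_i')\mathcal I_{L_i}=0$ on an interval. Theorem \ref{thm:indep} with $H_i=(n_i-n_i')\mathrm{Id}$ gives $n_i=n_i'$ for all $i$.

2. We use a dimension count due to Sontag \cite{Sontag}. Pairs of Gram matrices form an open set $\mathcal U\subset\R^{n-1}$. For $x\in\mathcal U$, let $\varphi(x,\alpha)$ be the difference of the two values of $\mathcal F^\alpha$. Suppose that $(\alpha_1,\dots,\alpha_n)$ does not separate some non-isometric pair $x$. By point 1, each $\alpha_j$ is a zero of $\varphi(x,\cdot)$ of finite order $k_j\geq1$, so that
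\[
\partial_\alpha^{k_j-1}\varphi(x,\alpha_j)=0\neq\partial_\alpha^{k_j}\varphi(x,\alpha_j),\qquad1\leq j\leq n .
\]
For fixed $(k_j)$, these conditions define a submanifold of $\mathcal U\times(0,\infty)^n$ of dimension $n-1$. Its projection on $(0,\infty)^n$ has measure zero, and there are countably many choices of $(k_j)$.

3. By point 1, $\mathcal F^{\alpha}(L)\neq\mathcal F^{\alpha}(L')$ for some $\alpha$. By Lemma \ref{lem:ball}, $\mathcal F^{\alpha}_{\sigma_R}(L)\neq\mathcal F^{\alpha}_{\sigma_R}(L')$ for this $\alpha$ and all but finitely many $R$. For these $R$, analyticity in $\alpha$ excludes equality on an interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
By analyticity, a condition of the theorem that holds on an interval of $\alpha$ holds for all $\alpha>0$. Recall that a group of orthogonal maps is irreducible if and only if every symmetric matrix commuting with it is scalar.

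$1\Rightarrow2$. Let $H$ be traceless and symmetric. By Lemma \ref{lem:deriv}, $\alpha^{-1}\Tr(HJ_L)$ is constant. By Proposition \ref{prop:alt}, it tends to zero as $\alpha\to\infty$. So $\Tr(HJ_L)\equiv0$, and $J_L$ is scalar.

$2\Rightarrow3$. Write $L=L_1\oplus\dots\oplus L_r$, with $L_i$ indecomposable of rank $d_i$. By \eqref{eq:add}, each $J_{L_i}$ is scalar and $\mathcal I_{L_i}/d_i$ does not depend on $i$. We apply Theorem \ref{thm:indep} to both facts. By the first, no nonzero traceless symmetric matrix commutes with $\Aut(L_i)$. By the second, all the $L_i$ are isometric. Hence $\Aut(L)$ contains $\prod_i\Aut(L_i)$ and permutes the summands transitively. A symmetric matrix commuting with $\Aut(L)$ is block diagonal, since it commutes with the sign change of each summand. Its blocks are scalar and equal. So $\Aut(L)$ is irreducible.

$3\Rightarrow4$. Since $\mu$ is radial, $\mathcal F^\alpha_\mu$ is invariant under orthogonal maps. The traceless symmetric matrix representing the linear form $H\mapsto\partial_H\mathcal F^\alpha_\mu(L)$ therefore commutes with $\Aut(L)$, and so is zero.

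$4\Rightarrow5$ is immediate.

$5\Rightarrow1$. Fix $\alpha$ and $H$. The function $R\mapsto|B_R|^{-1}\partial_H\mathcal F^\alpha_{\sigma_R}(L)$ has infinitely many positive zeros. By Lemma \ref{lem:ball}, its limit $\partial_H\mathcal F^\alpha(L)$ is zero.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{Bet} L.~B\'etermin. Theta functions and optimal lattices for a grid cells model. arXiv:2010.08264.

\bibitem{BetMorse} L.~B\'etermin. Minimizing lattice structures for Morse potential energy in two and three dimensions. arXiv:1901.08957.

\bibitem{BL} C.~Birkenhake and H.~Lange. \emph{Complex Abelian Varieties}. Second edition, Springer, 2004.

\bibitem{CH} J.~M. Cervi\~no and G.~Hein. Lattice invariants from the heat kernel. arXiv:0906.1128.

\bibitem{Chen} K.-T. Chen. Iterated path integrals. \emph{Bull. Amer. Math. Soc.}, 83:831--879, 1977.

\bibitem{ChoJang} G.~Cho and H.~C. Jang. Statistical uniformization of surfaces by heat-kernel Fisher information. arXiv:2610.37520.

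\bibitem{CS} J.~H. Conway and N.~J.~A. Sloane. \emph{Sphere Packings, Lattices and Groups}. Third edition, Springer, 1999.

\bibitem{MMSE} \emph{A counterexample to the MMSE conjecture}. Preprint, arXiv:2612.27963.

\bibitem{DR} B.~N. Delone and S.~S. Ryshkov. A contribution to the theory of the extrema of a multidimensional $\zeta$-function. \emph{Dokl. Akad. Nauk SSSR}, 173:991--994, 1967.

\bibitem{Ecalle} J.~\'Ecalle. \emph{Les fonctions r\'esurgentes}, I. Publ. Math. d'Orsay, 1981.

\bibitem{EL} L.~Ein and R.~Lazarsfeld. Singularities of theta divisors and the birational geometry of irregular varieties. \emph{J. Amer. Math. Soc.}, 10:243--258, 1997.

\bibitem{FPT} M.~Forsberg, M.~Passare and A.~Tsikh. Laurent determinants and arrangements of hyperplane amoebas. \emph{Adv. Math.}, 151:45--70, 2000.

\bibitem{Gruber} P.~M. Gruber. Application of an idea of Vorono\"\i\ to lattice zeta functions. \emph{Proc. Steklov Inst. Math.}, 276:103--124, 2012.

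\bibitem{GWSV} D.~Guo, Y.~Wu, S.~Shamai and S.~Verd\'u. Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57:2371--2385, 2011.

\bibitem{Hafting} T.~Hafting, M.~Fyhn, S.~Molden, M.-B. Moser and E.~I. Moser. Microstructure of a spatial map in the entorhinal cortex. \emph{Nature}, 436:801--806, 2005.

\bibitem{Laz} R.~Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.

\bibitem{MR} B.~Malgrange and J.-P. Ramis. Fonctions multisommables. \emph{Ann. Inst. Fourier}, 42:353--368, 1992.

\bibitem{Mathis} A.~Mathis, M.~B. Stemmler and A.~V.~M. Herz. Probable nature of higher-dimensional symmetries underlying mammalian grid-cell activity patterns. \emph{eLife}, 4:e05979, 2015.

\bibitem{Milnor} J.~Milnor. Eigenvalues of the Laplace operator on certain manifolds. \emph{Proc. Nat. Acad. Sci. USA}, 51:542, 1964.

\bibitem{Mohades} H.~Mohades. Fixed-time heat kernel integrals on flat tori: a finer invariant than the heat trace. arXiv:2611.29403.

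\bibitem{Schiemann4} A.~Schiemann. Ein Beispiel positiv definiter quadratischer Formen der Dimension 4 mit gleichen Darstellungszahlen. \emph{Arch. Math.}, 54:372--375, 1990.

\bibitem{Schiemann3} A.~Schiemann. Ternary positive definite quadratic forms are determined by their theta series. \emph{Math. Ann.}, 308:507--517, 1997.

\bibitem{Sontag} E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12:553--583, 2002.

\bibitem{Zhang} Y.~Zhang. Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity. arXiv:2609.15048.

\end{thebibliography}
}

\end{document}
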